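# Which Components Does an Omnibus Smooth Test for Elliptical Distributions Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth test of Ducharme and Lafaye de Micheaux splits into angular, mixed and radial parts, $\mathcal Q=\mathcal U+\mathcal I+\mathcal R$. Its omnibus property is derived from the completeness of a polynomial basis. We ask which components this property really requires. The answer is all of $\mathcal R$, none of $\mathcal U$, and a fraction of $\mathcal I$ fixed by the tail of the null density. For the generator $\exp(-y^\alpha)$, $\alpha\ge1/2$, the critical fraction is $1-1/(2\alpha)$ in every dimension. For the multivariate normal we obtain a necessary and sufficient condition on an arbitrary set of components: every second mixed component suffices, and every third does not. For the Laplace distribution, a set of density zero can suffice. The main tool is a gap theorem for bounded series of orthogonal polynomials.

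## 1. Introduction

An elliptically contoured (EC) distribution on $\mathbb R^m$ is an affine image of a spherical density
$$f(\boldsymbol y)=c_m\,\phi_m(\|\boldsymbol y\|^2).\tag{1.1}$$
The power exponential generators $\phi_m(y)=\exp(-cy^\alpha)$ include the multivariate normal (MVN) at $\alpha=1$ and a multivariate Laplace distribution at $\alpha=1/2$.

Ducharme and Lafaye de Micheaux [4] built an affine invariant goodness-of-fit test for such models, following Neyman's smooth test construction [15]. Their statistic averages orthonormal polynomials of degree at most $K$ over the standardized sample. It splits into three parts with diagnostic (Dx) interpretations: $\mathcal U$ for the direction of an observation, $\mathcal R$ for its radius, and $\mathcal I$ for their interaction.

A smooth test is omnibus when every alternative is detected at some order $K$. The usual argument for this, in [4] as for data-driven tests [12], is that the basis is complete. When the basis functions are bounded, completeness is also necessary, since an omitted function $\pi$ gives an undetected alternative $(1+\varepsilon\pi)f$. This is why a Sobolev test on a sphere must weight every degree [7].

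The polynomials of [4] are unbounded, and $(1+\varepsilon\pi)f$ is then usually not a density. Positivity ties the components to one another, so some may be redundant. This paper determines how many.

The question reduces to completeness in $L^1$ of a subsystem of orthogonal polynomials, which can hold even though completeness in $L^2$ fails. Finitely many omissions are easy to handle, by the mechanism behind Hoeffding's boundedly complete families [8]. We know of no earlier result on the critical density of omissions. The closest are the gap theorem of Pólya [16] and the completeness theorem of Fuchs [5]. Both concern powers rather than orthogonal polynomials, and we use both. We also adapt the method of right limits, which Agmon [1] based on a lemma of M. Riesz; see Breuer and Simon [3].

Section 2 defines selections of components. Section 3 gives the reduction and the critical density. Section 4 draws the consequences for consistency and for Dx information. Section 5 treats the MVN, where the criterion is exact, and the Laplace distribution. Section 6 lists open points. All theorems are proved in Appendix A.

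## 2. Selections of components for the smooth test

Write $\boldsymbol y=r\boldsymbol u$ and $\boldsymbol Y=R\boldsymbol U$ in polar coordinates, and let $\mathbb E_0$ denote expectation under (1.1). The following is assumed throughout.

*Assumption* A: $\phi_m>0$, and $\mathbb E_0e^{\varepsilon R}<\infty$ for some $\varepsilon>0$.

Let $\boldsymbol\Psi_d=(\Psi_{d,\ell})_{\ell\le e_m(d)}$ be a real basis of the spherical harmonics of degree $d$, orthonormal for the uniform distribution. Then $\|\boldsymbol\Psi_d(\boldsymbol u)\|^2=e_m(d)$. When $m=1$, only $d=0,1$ occur. Let $s_{j,d}$ be the polynomials of degree $j$ in $r^2$, with positive leading coefficients, such that $\mathbb E_0[R^{2d}s_{j,d}(R)s_{j',d}(R)]=\delta_{jj'}$. The basis of [4] consists of the *blocks*
$$\boldsymbol\pi_{j,d}(\boldsymbol y)=r^d\,s_{j,d}(r)\,\boldsymbol\Psi_d(\boldsymbol u),\tag{2.1}$$
of total degree $k=2j+d\ge1$. Component $\mathcal R$ collects the blocks with $d=0$, component $\mathcal U$ those with $j=0$ and $d\ge3$, and $\mathcal I$ the others.

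A *selection* is a sequence of sets $J_0\subset\{1,2,\dots\}$ and $J_d\subset\mathbb N=\{0,1,\dots\}$, $d\geq1$. It retains the blocks with $j\in J_d$. We call it *determining* if (1.1) is the only distribution with finite moments under which every retained block has mean zero.

The size of a set $J\subset\mathbb N$ is measured by its lower and upper uniform densities,
$$D^-(J)=\lim_{L\to\infty}\liminf_{N\to\infty}\frac{|J\cap(N,N+L]|}{L},\qquad D^+(J)=1-D^-(\mathbb N\setminus J).$$
For a periodic set, both equal the ordinary density. The tail of $f$ enters through a second assumption, used only where stated.

*Assumption* B: There is an $\alpha\ge1/2$ with the following property. For each $d$, write the recurrence of the orthonormal polynomials for the weight $|r|^{2d+m-1}\phi_m(r^2)$ on $\mathbb R$ as $rq_n=a_{n+1}q_{n+1}+a_nq_{n-1}$. Then $a_nn^{-1/(2\alpha)}$ has a finite positive limit.

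Lubinsky, Mhaskar and Saff [14] proved Freud's conjecture that this limit exists for the weights $|r|^b\exp(-|r|^{2\alpha})$, $b>-1$. Hence Assumption B covers every power exponential distribution that satisfies Assumption A.

## 3. The determining selections

### 3.1. Reduction to bounded functions

For $d\ge1$ and $J\subset\mathbb N$, define the real vector space
$$\mathcal N_d(J)=\{g\in L^\infty(0,\infty):\ \mathbb E_0[g(R)R^ds_{j,d}(R)]=0\text{ for all }j\in J\}.$$
It is trivial exactly when $\{r^ds_{j,d}:j\in J\}$ is complete in $L^1$ of the null law of $R$.

**Theorem 3.1.**

*i) A selection is determining if and only if $J_0=\{1,2,\dots\}$ and $\mathcal N_d(J_d)=\{0\}$ for every $d\ge1$.*

*ii) If $\mathbb N\setminus J$ is finite, then $\mathcal N_d(J)=\{0\}$.*

*In particular, the blocks of $\mathcal I$ and $\mathcal R$ form a determining selection.*

### 3.2. The critical density

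The next theorem is our main result.

**Theorem 3.2.** *Under Assumption B, let $d\ge1$ and $\delta=1-1/(2\alpha)$.*

*i) If $D^-(J)>\delta$, then $\mathcal N_d(J)=\{0\}$.*

*ii) If $D^+(J)<\delta$, then $\mathcal N_d(J)$ has infinite dimension.*

Thus a selection containing $\mathcal R$ is determining if it keeps more than a fraction $\delta$ of the blocks in each angular degree. It is not determining if it keeps less in a single angular degree. The threshold depends on neither $m$ nor $d$.

**Remark 1.** As $\alpha\to\infty$, the null density approaches the uniform density on a ball and $\delta\to1$. This agrees with the case of bounded support, such as the Pearson type II distribution, where every block is needed by the argument of Section 1.

## 4. Consequences for the $\mathcal Q=\mathcal{UIR}$ decomposition

Let $\hat\eta=(\hat{\boldsymbol\mu},\hat{\mathbf V})$ be an affine equivariant estimator of location and scatter that is $\sqrt n$-consistent under the null hypothesis. Let $\bar{\boldsymbol\pi}_{j,d}$ be the average of (2.1) over the residuals $\hat{\mathbf V}^{-1/2}(\boldsymbol X_i-\hat{\boldsymbol\mu})$ of an i.i.d. sample. Put
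$$T_K=\sum_{d\geq 0}\ \sum_{j\in J_d,\ 2j+d\le K}n\|\bar{\boldsymbol\pi}_{j,d}\|^2.$$
An affine map of the data transforms the residuals, and hence each block, orthogonally. So $T_K$ is invariant for every selection, and its null law is free of parameters. A test of level at most $a$ is obtained by rejecting when some $T_K$ exceeds its null quantile of order $1-a2^{-K}$.

**Theorem 4.1.**

*i) For a determining selection, this test is consistent against every distribution outside the null family under which $\hat\eta$ converges in probability to a constant with nonsingular scatter.*

*ii) Suppose some $\mathcal N_d(J_d)$ has infinite dimension. Then there is a non-elliptical density $(1+h)f$, with $h$ bounded and with the mean and covariance of $f$, under which $T_K=O_P(1)$ for every $K$, provided $\hat\eta-(\boldsymbol 0,\mathbf I)=O_P(n^{-1/2})$.*

The moment estimator meets the last condition. One can also take $h$ orthogonal to any finite family of $f$-integrable functions, for instance the likelihood scores.

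**Remark 2.** Estimating the scale imposes one linear equation on the law of $R$. This can replace at most one block of $\mathcal R$. Indeed, two omitted radial polynomials have a nonzero combination that respects the equation and is bounded below.

By Theorem 3.1, no alternative affects $\mathcal U$ alone. At a finite order this can happen, but only to a limited extent. Let $M_{K,d}$ be the supremum of $\|\mathbb E\boldsymbol\pi_{0,d}(\boldsymbol Y)\|$ over the distributions under which all blocks with $j\ge1$ and total degree at most $K$ have mean zero. Write $\|R\|_p=(\mathbb E_0R^p)^{1/p}$.

**Theorem 4.2.** *For $d\ge1$ and even $K\ge2d$,*
$$M_{K,d}\le\sqrt{e_m(d)}\,\big(\|R\|_{2d}/\|R\|_K\big)^d.$$
*Under Assumption B, $M_{K,d}$ has exact order $K^{-d/(2\alpha)}$ as $K\to\infty$.*

**Remark 3.** Suppose that $R$ has its null law and is independent of a non-uniform $\boldsymbol U$. By Theorem 3.1, some block of $\mathcal I$ has nonzero mean. A significant $\mathcal I$ therefore does not by itself establish dependence between radius and direction. The Khintchine experiment in [4, Tables 1 and 2] is in line with Theorem 4.2. Only $\mathcal U$ has power at $K=5$, and the power of $\mathcal I$ rises from 4.6% to 56.1% at $K=6$.

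## 5. Applications to some EC distributions

### 5.1. The multivariate normal distribution

Here $\delta=1/2$, and every selection can be classified, including irregular and critical ones.

**Theorem 5.1.** *For the MVN, a selection is determining if and only if $J_0=\{1,2,\dots\}$ and, for every $d\ge1$,*
$$\sum_{N\ge1}\frac1{N^2}\exp\Big(2\sum_{j\in J_d,\ 1\le j\le N}\frac1j\Big)=\infty.\tag{5.1}$$
*When (5.1) fails, $\mathcal N_d(J_d)$ has infinite dimension.*

A residue class modulo 2 satisfies (5.1). Thus the test remains omnibus if it keeps only the radial terms and the total degrees $k=3,4,7,8,11,12,\dots$. This asymptotically halves the degrees of freedom.

For $m=1$, the standard normal law is characterized by the vanishing of the Hermite moments of positive even order and of orders $3,7,11,\dots$. This becomes false with $3,9,15,\dots$ in place of $3,7,11,\dots$.

The failure modulo 3 can be seen directly. For complex $\lambda$ and $|\omega-\frac12|<\frac12$, the function
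$$g(r)=r^d\,\mathrm{Im}\Big\{\lambda\exp\Big(-\frac{\omega r^2}{2(1-\omega)}\Big)\Big\}$$
is bounded. By the Laplace transform of the Laguerre polynomials, $\mathbb E_0[g(R)R^ds_{j,d}(R)]$ is a real multiple of $\mathrm{Im}\{\lambda(1-\omega)^{d+m/2}\omega^j\}$. With $\omega=e^{i\pi/3}/4$, a suitable $\lambda$ makes this vanish on any prescribed class modulo 3.

### 5.2. The Laplace distribution

Here $\delta=0$, so any sets $J_d$ with bounded gaps will do. Some sets of density zero also work. Fix a dense sequence in $L^1$ of the law of $R$. By Theorem 3.2, its first $L$ members can be approximated within $1/L$ using finitely many $r^ds_{j,d}$, with $j$ restricted to arbitrarily large multiples of $L$. Choose these finite index sets successively for $L=1,2,\dots$, each far beyond the last. Their union $J$ has gaps tending to infinity, and $\mathcal N_d(J)=\{0\}$.

## 6. Conclusions

For EC models on $\mathbb R^m$, an omnibus smooth test does not need a complete basis. The proportion of mixed components that can be omitted is $1/(2\alpha)$, so it grows with the weight of the tails.

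These results concern consistency. An omitted block may carry much of the finite-sample power against a given alternative, and we make no claim that omitting it improves the test.

For $\alpha\ne1$, we have not classified the sets with $D^-(J)\le\delta\le D^+(J)$. For the Laplace distribution we conjecture that the exact criterion is Müntz's condition $\sum_{j\in J,\,j\geq1}1/j=\infty$.

## Appendix A. Proofs and auxiliary results

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1. Proof of Theorem 3.1

By Assumption A, the even moments of $R$ determine its null law. For the same reason, polynomials in $r^2$ are dense in $L^2$ of that law weighted by $r^{2d}$.

*Proof of i).* Each $s_{j,0}$ is bounded below. If $j\geq1$ is not in $J_0$, then $(1+\varepsilon s_{j,0})f$ is a density for small $\varepsilon>0$, and all retained blocks have mean zero under it. If $0\ne g\in\mathcal N_d(J_d)$, the same holds for $(1+\varepsilon g(r)\Psi_{d,1}(\boldsymbol u))f$.

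Conversely, assume the two conditions, and let the retained blocks have mean zero under some distribution. The radial blocks force $R$ to have its null law. For $d\ge1$, the function $r\mapsto\mathbb E[\Psi_{d,\ell}(\boldsymbol U)\mid R=r]$ is bounded and belongs to $\mathcal N_d(J_d)$, so it vanishes. Hence $\boldsymbol U$ is uniform given $R$.

*Proof of ii).* If $g\in\mathcal N_d(J)$, then $g/r^d$ lies in the weighted $L^2$ space and has a finite expansion. So $g$ is $r^d$ times a polynomial. Being bounded, it is zero. ∎

### A.2. Proof of Theorem 3.2

Define the measure $w$ on $(0,\infty)$ by $\int F\,dw=\mathbb E_0[R^{2d}F(R^2)]$, and let $p_j$ be its orthonormal polynomials. Normalize the even weight of Assumption B so that its image under $r\mapsto r^2$ is $w$. Then $p_j(r^2)=s_{j,d}(r)=q_{2j}(r)$, and
$$xp_j=A_{j+1}p_{j+1}+B_jp_j+A_jp_{j-1},\qquad A_j=a_{2j-1}a_{2j},\quad B_j=a_{2j}^2+a_{2j+1}^2.$$
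After rescaling $R$, we have $A_j\sim j^{1/\alpha}$ and $B_j\sim2j^{1/\alpha}$. The monic polynomial $P_j=A_1\cdots A_j\,p_j/p_0$ has its zeros in $(0,b_j]$, where $b_j=Cj^{1/\alpha}$. Hence
$$(|z|-b_j)_+^j\le|P_j(z)|\le(|z|+b_j)^j.\tag{A.1}$$

Let $\kappa(\zeta)=(1+\zeta)^2/\zeta$. It maps $|\zeta|>1$ conformally onto $\mathbb C\setminus[0,4]$; call its inverse $Z$. The function $\gamma=\log|Z|$ extends continuously by zero on $[0,4]$. Its level curves are ellipses around $[0,4]$. So it is nondecreasing along rays from the origin, and strictly increasing where it is positive.

The asymptotics of $A_j$ and $B_j$ imply the standard ratio limit [9, 10]
$$p_{j+1}(j^{1/\alpha}\xi)/p_j(j^{1/\alpha}\xi)\to Z(\xi),\quad\text{locally uniformly on }\mathbb C\setminus[0,4].\tag{A.2}$$
It follows that, as $j+|z|\to\infty$,
$$\log|p_j(z)|\le\int_0^j\gamma(zu^{-1/\alpha})\,du+o(j+|z|^\alpha),\tag{A.3}$$
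with equality when $\xi=zj^{-1/\alpha}$ stays in a compact subset of $\mathbb C\setminus[0,4]$.

For the equality, multiply the ratios (A.2) from $\lfloor\varepsilon j\rfloor$ to $j$. By (A.1), the logarithm of the initial factor is $O(j\varepsilon\log(1/\varepsilon))$. The inequality extends to $\xi$ near $[0,4]$, because $|p_j(x+iy)|$ increases with $|y|$ and the integral is continuous in $\xi$. When $\xi\to\infty$, (A.1) gives $\log|p_j(z)|\le j\log(C|\xi|)+C=o(|z|^\alpha)$.

Both parts of the theorem rest on one lemma. Given $0<\theta<\pi$ and $\beta>0$, put $\zeta_0=e^{i\theta}$ and
$$S=\{\zeta:\ |\log|\zeta||\le\beta,\ |\arg\zeta|\le\theta\}.$$
Let $S^*$ consist of the points of $S$ with $\log|\zeta|\ge\beta/2$, together with the segments $\{se^{\pm i\theta}:1\le s\le e^\beta\}$. Let $\Omega$ be a fixed small neighbourhood of $S$.

**Lemma.** *Let $D^+(\Lambda)<\theta/\pi$. For each $n$, let $\psi_{n,j}$, $j\in\mathbb N$, be holomorphic on $\Omega$ with $|\psi_{n,j}(\bar\zeta_0)|=|\psi_{n,j}(\zeta_0)|$. Let $y_{n,j}$ vanish for $j\notin\Lambda$, and let $\sum_jy_{n,j}\psi_{n,j}$ converge absolutely and uniformly on $S$. Let $N=N_n$ maximize $|y_{n,j}\psi_{n,j}(\zeta_0)|$, the maximum being positive, and set*
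$$t_{n,j}=\frac{y_{n,j}\psi_{n,j}}{y_{n,N}\psi_{n,N}}.$$
*Suppose there are intervals $W_n\subset\mathbb N$ such that every integer lies in $W_n-N_n$ for large $n$, and:*

*(a) for $j\in W_n$ the functions $\psi_{n,j}$ have no zeros, and $\psi_{n,j+1}(\zeta)/\psi_{n,j}(\zeta)\to\zeta$ uniformly in $\zeta\in\Omega$ and $j\in W_n$;*

*(b) the sum of $|t_{n,j}(\zeta)|$ over those $j\notin W_n$ with $(j-N)\log|\zeta|\le0$ tends to zero uniformly on $S$.*

*Then $\sum_jt_{n,j}$ does not tend to zero uniformly on $S^*$.*

*Proof.* By (a) and Cauchy's estimates, $\log\{\psi_{n,j+1}/(\zeta\psi_{n,j})\}$ and its derivative tend to zero uniformly near $S$. Also $|t_{n,j}|\le1$ at $\zeta_0$ and $\bar\zeta_0$. So, for $j\in W_n$ and $\zeta\in S$,
$$\log|t_{n,j}(\zeta)|\le(j-N)\log|\zeta|+o(1)\,|j-N|\min(|\zeta-\zeta_0|,|\zeta-\bar\zeta_0|).$$
Let $\zeta$ lie on a radial side of $S$, or satisfy $|\log|\zeta||\ge\beta/2$. For large $n$ we get
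$$|t_{n,j}(\zeta)|\le\exp\big(-\tfrac12|j-N|\,|\log|\zeta||\big)\quad\text{if }j\in W_n,\ (j-N)\log|\zeta|\le0.\tag{A.4}$$

Suppose that the sum tends to zero uniformly on $S^*$, and let $F_n=\sum_{j\ge N}t_{n,j}$. On $S^*$ we have $F_n=o(1)-\sum_{j<N}t_{n,j}$. Use the first expression for $|\zeta|<1$ and the second for $|\zeta|>1$. Then (A.4) and (b) give $|F_n|\le C/|\log|\zeta||$ on $\partial S$. Thus $(\zeta-\zeta_0)(\zeta-\bar\zeta_0)F_n$ is uniformly bounded on $\partial S$, and hence on $S$. This is Riesz's device.

Along a subsequence, $F_n$ converges to a holomorphic function $F$ in the interior of $S$, and $t_{n,N+i}\to y_i\zeta^i$ for each $i\in\mathbb Z$. Here $|y_i|\le1$ and $y_0=1$. By (A.4), (b) and the identity theorem,
$$F=\sum_{i\ge0}y_i\zeta^i\quad(|\zeta|<1),\qquad F=-\sum_{i<0}y_i\zeta^i\quad(|\zeta|>1).$$
Since $N_n\to\infty$, there are integers $L',L$ with $L'/L<\theta/\pi$ such that at most $L'$ of any $L$ consecutive $y_i$ are nonzero.

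Pólya's theorem [16] states that if the exponents of a power series lie in a sequence of density $D$, then every arc of its circle of convergence of angle greater than $2\pi D$ contains a singular point. Both series above continue across an arc of angle $2\theta$, so both converge beyond the unit circle. The Laurent series $\sum_iy_i\zeta^i$ therefore converges in an annulus and vanishes on an open subset of it. This contradicts $y_0=1$. ∎

**Proof of i).** Put $\Lambda=\mathbb N\setminus J$, and choose $\theta$ with
$$\pi D^+(\Lambda)<\theta<\pi/(2\alpha).$$
Suppose $0\ne g\in\mathcal N_d(J)$. Let $G(x)=x^{-d/2}g(\sqrt x)$ and $c_j=\int Gp_j\,dw$. Then $c_j=0$ on $J$. By Theorem 3.1 ii), infinitely many $c_j$ are nonzero. We show that the $c_j$ decay at least geometrically, and then exclude every such rate.

*Step 1: geometric decay.* We use a discrete Rolle argument, of a kind familiar from total positivity [6]. With the scalar product of the even weight, set $u_i(j)=(-1)^j\langle r^iG(r^2),q_{2j+i}\rangle$. The recurrence gives
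$$u_{i+1}(j)=a_{2j+i+1}u_i(j)-a_{2j+i+2}u_i(j+1).\tag{A.5}$$
Also $|u_0(j)|=|c_j|$, and
$$|u_n(j)|\le\|g\|_\infty(\mathbb E_0R^{2n})^{1/2}\le(Cn^{1/(2\alpha)})^n.$$
The last bound comes from iterating the recurrence of Assumption B with $d=0$.

Call $j_0<\dots<j_l$ *alternating* for $u$ if the numbers $(-1)^\nu u(j_\nu)$ are all nonnegative or all nonpositive. If $j<j'$ and $u_i(j)\ge0\ge u_i(j')$, then some $j''\in[j,j')$ has $u_i(j'')\ge0\ge u_i(j''+1)$. By (A.5), $u_{i+1}(j'')\ge0$. The same holds with the signs reversed. So an alternating sequence for $u_i$ yields an interlacing one for $u_{i+1}$, shorter by one point. Its first point $\sigma_i$ satisfies $u_i(\sigma_i)u_i(\sigma_i+1)\le0$.

The set $J$ has bounded gaps. Hence $u_0$ has $n+1$ zeros in $[N,N+L]$ for some $L\le Cn$, and these zeros are alternating. The construction gives
$$N\le\sigma_0\le\dots\le\sigma_{n-1}\le N+L.$$
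At $j=\sigma_i$ there is no cancellation in (A.5), so $a_{2j+i+1}|u_i(j)|\le|u_{i+1}(j)|$. For large $N$, all the coefficients involved exceed $cN^{1/(2\alpha)}$, and their consecutive ratios are at most 2. Solving (A.5) backwards from $\sigma_i$ gives
$$|u_i(j)|\le CN^{-1/(2\alpha)}\sum_{j\le j'\le\sigma_i}2^{j'-j}|u_{i+1}(j')|,\qquad N\le j\le\sigma_i.$$
Iterate this $n$ times. There are at most $2^{L+n}$ nondecreasing chains of indices, each with weight at most $2^L$. Therefore $|c_N|\le\{C(n/N)^{1/(2\alpha)}\}^n$. Taking $n=\lfloor\varepsilon N\rfloor$ with $\varepsilon$ small shows that
$$\limsup_j|c_j|^{1/j}=1/t\quad\text{for some }t\in(1,\infty].$$
By (A.3), $\sum c_jp_j$ converges locally uniformly on $\mathbb C$. Its sum is an entire version of $G$, bounded on $[1,\infty)$.

We shall use standard facts on the indicator $h$ of an entire function, taken with respect to an order or proximate order $\rho>0$ [13, Chap. I]. The indicator is continuous, and it bounds the growth uniformly in the angle. At each $\varphi_0$ it has a supporting sinusoid $a\cos\rho\varphi+b\sin\rho\varphi$. This sinusoid equals $h$ at $\varphi_0$ and is at most $h$ for $|\varphi-\varphi_0|<\pi/\rho$.

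*Step 2: the case $t<\infty$.* Define
$$I(s,z)=\int_0^s\{\gamma(zu^{-1/\alpha})-\log t\}\,du,\qquad H(z)=\max_{s\ge0}I(s,z).$$
The function $H$ is positively homogeneous of degree $\alpha$. By (A.3), $\log|G(z)|\le H(z)+o(|z|^\alpha)$; the terms with $j\ge C|z|^\alpha$ form a geometric tail. So the indicator of $G$ for the order $\alpha$ satisfies $h(\varphi)\le H(e^{i\varphi})$. Boundedness on $[1,\infty)$ gives $h(0)\le0$. We claim that
$$|\xi|^\alpha h(\arg\xi)<H(\xi)\quad\text{for }\xi=\kappa(t\zeta),\ |\zeta|=1,\ |\arg\zeta|\le\theta.\tag{A.6}$$

At such a point $\xi$, the integrand of $I$ decreases strictly through zero at $u=1$. Hence $H(z)=I(1,z)+o(|z-\xi|)$ near $\xi$. Moreover $I(1,z)=\mathrm{Re}\,\mathcal L(z)-\log t$, where
$$\mathcal L(z)=\int_0^1\log Z(zu^{-1/\alpha})\,du.$$
By Euler's identity for homogeneous functions,
$$\ell(z)=\alpha^{-1}\,\mathrm{Re}\{\xi\mathcal L'(\xi)(z/\xi)^\alpha\}$$
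has the same value and gradient as $H$ at $\xi$. If (A.6) failed, a supporting sinusoid of $h$ at $\arg\xi$ would touch $H(e^{i\varphi})$ from below. It would then equal $\ell(e^{i\varphi})$.

For $s>1$ and $0\le\varphi<\pi$ we have $\varphi/2\le\arg(1+se^{i\varphi})\le\varphi$. Hence $|\arg\kappa(s\zeta)|\le\theta$ for all $s>1$. In particular $|\arg\xi|\le\theta$, so failure of (A.6) would give $h(0)\ge\ell(1)$.

Now substitute $\omega=Z(\xi u^{-1/\alpha})$ in the integral for $\mathcal L'(\xi)$, and move the path to a ray. This is allowed because the new integrand is holomorphic for $|\omega|>1$, $|\arg\omega|<\pi$, and is $O(|\omega|^{-1-\alpha})$ at infinity. We obtain
$$\ell(1)=\mathrm{Re}\int_{t\zeta}^\infty\kappa(\omega)^{-\alpha}\frac{d\omega}\omega=\int_t^\infty\mathrm{Re}\{\kappa(s\zeta)^{-\alpha}\}\frac{ds}s>0,$$
because $\alpha\theta<\pi/2$. This contradicts $h(0)\le0$ and proves (A.6).

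By continuity we can choose $\beta<\log t$ so small that
$$|\xi|^\alpha h(\arg\xi)\le I(1,\xi)-c\quad\text{for all }\xi\in\kappa(tS).\tag{A.7}$$
Take $M=M_n\to\infty$ with $|c_M|^{1/M}\to1/t$. We apply the Lemma to
$$\psi_{n,j}(\zeta)=t^{-j}p_j\big(M^{1/\alpha}\kappa(t\zeta)\big),\qquad y_{n,j}=t^jc_j.$$
With $\xi=\kappa(t\zeta)$, (A.3) gives, uniformly on $S$,
$$\log|y_{n,j}\psi_{n,j}(\zeta)|\le M\,I(j/M,\xi)+o(M+j),$$
with equality at $j=M$. The function $I(\cdot,\xi)$ is concave, and strictly so near 1, where its derivative is $\log|\zeta|$. Taking $\zeta=\zeta_0$ shows that $N\sim M$ and $|c_N|^{1/N}\to1/t$. Equality therefore also holds at $j=N$, throughout $S$.

By the same concavity, for each $\varepsilon>0$ the terms $|t_{n,j}|$ with $|j-N|>\varepsilon N$ and $(j-N)\log|\zeta|\le0$ have an exponentially small sum. So (b) holds for $W_n=\{j:|j-N|\le\varepsilon_nN\}$ if $\varepsilon_n\to0$ slowly enough. Condition (a) follows from (A.2). Finally, by (A.7),
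$$\sum_jt_{n,j}(\zeta)=\frac{G(M^{1/\alpha}\xi)}{c_Np_N(M^{1/\alpha}\xi)}\to0$$
uniformly on $S$. This contradicts the Lemma.

*Step 3: the case $t=\infty$.* Write $c_jp_j=C_jP_j$, so that $|C_j|^{1/j}b_j\to0$. For each $\varepsilon>0$,
$$\sum_{j:\ b_j>\varepsilon r}|C_j|(r+b_j)^j\to0\qquad(r\to\infty),\tag{A.8}$$
since the sum is bounded by a tail of the convergent series $\sum|C_j|\{(1+1/\varepsilon)b_j\}^j$.

The entire function $F(z)=\sum|C_j|z^j$ has order $\rho\le\alpha$. By (A.1) and (A.8), $|G(z)|\le F((1+\varepsilon)|z|)+o(1)$. As $G$ is nonconstant and bounded on a ray, the Phragmén–Lindelöf principle gives $\rho\ge1/2$.

A proximate order of $F$ provides a regularly varying function $V$ of index $\rho$ with $\limsup\log F(r)/V(r)=1$. The indicator of $G$ with respect to $V$ satisfies $h\le1$ and $h(0)\le0$. If $h(\varphi_0)=1$ with $|\varphi_0|\le\theta$, the supporting sinusoid there is $\cos\rho(\varphi-\varphi_0)$. This would give $h(0)\ge\cos\rho\theta>0$. Hence $h\le h_0$ on $[-\theta,\theta]$, for some $h_0\in(0,1)$.

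Since $F$ has finite order, its maximal term $\mu(r)=\max_j|C_j|r^j$ satisfies $\log\mu\sim\log F$. Choose $r_n\to\infty$ with $\log\mu(r_n)\sim V_n:=V(r_n)$. Any indices $j=j_n$ with $|C_j|(r_n+b_j)^j\ge1$ satisfy
$$b_j=o(r_n),\qquad j=O(V_n).\tag{A.9}$$
The first relation follows from (A.8). It implies $|C_j|(2r_n)^j\ge1$, hence $e^j\le\mu(2er_n)$, which gives the second.

Apply (A.9) both to an index maximizing $|C_j|r_n^j$ and to an index $N$ maximizing $|C_jP_j(r_n\zeta_0)|$. With (A.1), this yields $\log|C_NP_N(r_n\zeta_0)|\sim V_n$. In particular $N\to\infty$. For $\zeta\in S$ we then have
$$\log|C_NP_N(r_n\zeta)|\ge(1-C\beta-o(1))V_n,\qquad\log|G(r_n\zeta)|\le(h_0e^{\rho\beta}+o(1))V_n,$$
where $C$ does not depend on $\beta$. Fix $\beta$ so small that $1-C\beta>h_0e^{\rho\beta}$.

Take $\psi_{n,j}(\zeta)=r_n^{-j}P_j(r_n\zeta)$, $y_{n,j}=C_jr_n^j$ and $W_n=\{j:b_j\le\varepsilon_nr_n\}$. If $\varepsilon_n\to0$ slowly enough, then $[0,2N]\subset W_n$ by (A.9), and (b) holds by (A.8). The recurrence and the interlacing of zeros give $P_{j+1}(z)/P_j(z)=z+O(b_{j+1})$ for $|z|\ge2b_{j+1}$, which proves (a). The two bounds above show that $\sum_jt_{n,j}\to0$ uniformly on $S$. This contradicts the Lemma and completes the proof of i).

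**Proof of ii).** Here $\alpha>1/2$. Choose $\rho\in(1/2,\alpha)$, $\theta>\pi D^+(J)$ and $\pi/2<\omega<\omega'<\pi$ such that
$$\theta+\omega'/\rho<\pi.$$
Take $\beta=1$, and take $\Omega$ small enough that $|\arg\tau|+\omega'/\rho$ stays away from $\pi$ on $\Omega$. Let $\Gamma$ be the Hankel contour formed by the unit arc $|\arg s|\le\omega$ and the two radial rays from its ends to infinity. For $\tau\in\Omega$ and $x\ge0$, define a function of Mittag-Leffler type,
$$G_\tau(x)=\int_\Gamma\frac{e^s\,ds}{x+s^{1/\rho}/\tau}.$$
The denominator has modulus at least $c(x+|s|^{1/\rho})$. Hence $G_\tau$ is bounded, and it has an asymptotic expansion in powers of $1/x$ as $x\to\infty$. Both statements hold uniformly in $\tau$. We shall build the required functions as mixtures of the $G_\tau$.

*Step 1: the coefficients of $G_\tau$.* Introduce the functions of the second kind,
$$Q_j(z)=\frac{(-1)^j}{\int P_j^2\,dw}\int\frac{P_j(x)\,w(dx)}{x+z},\qquad Q_{-1}=1.$$
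The ratios $m_j=Q_j/Q_{j-1}$ satisfy $1/m_j=z+B_j-A_{j+1}^2m_{j+1}$. They are the tails of the continued fraction of $w$. By the classical theory [2], $m_j(z)=\int(x+z)^{-1}\sigma_j(dx)$ for a probability measure $\sigma_j$ on $[0,\infty)$ with mean $B_j$. Consequently, when $|\arg z|$ stays away from $\pi$,
$$|z\,m_j(z)-1|\le CB_j/|z|.\tag{A.10}$$

Up to a nonzero factor depending only on $j$, the coefficient $\int G_\tau p_j\,dw$ equals
$$\psi_j(\tau)=\int_\Gamma e^sQ_j(s^{1/\rho}/\tau)\,ds.$$
Note that $|\psi_j(\bar\tau)|=|\psi_j(\tau)|$.

Put $\nu=(j+1)/\rho$, $s=\nu v$ and $z=s^{1/\rho}/\tau$. On the region $|v|\ge1/2$, $|\arg v|\le\omega'$, we have $\max_{i\le j+1}B_i/|z|=O(j^{1/\alpha-1/\rho})\to0$. By (A.10), $Q_j(z)=z^{-j-1}e^{\nu\epsilon_j(v)}$, where $\epsilon_j$ is holomorphic and tends to zero uniformly in $v$ and $\tau$. Deforming the contour gives
$$\psi_j(\tau)=\tau^{j+1}\nu^{1-\nu}\int_\Gamma e^{\nu\Phi_j(v)}\,dv,\qquad\Phi_j(v)=v-\log v+\epsilon_j(v).$$
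The same expression represents $\psi_{j+1}(\tau)$ if the integrand is multiplied by
$$m_{j+1}(z)=\tau\nu^{-1/\rho}v^{-1/\rho}(1+o(1)).$$

By Rouché's theorem, $\Phi_j$ has a critical point $v_j\to1$. Replace $\Gamma$ by $v_j\Gamma$. On the two rays, $\mathrm{Re}\{\Phi_j(v)-\Phi_j(v_j)\}\le-c|v|$. On the arc, $\Phi_j(v_je^{i\varphi})-\Phi_j(v_j)$ has derivative zero at $\varphi=0$, and it converges with all derivatives to $e^{i\varphi}-1-i\varphi$. Its real part is therefore at most $-c\varphi^2$.

Substitute $\varphi=x/\sqrt\nu$ and apply dominated convergence. With or without the factor $v^{-1/\rho}(1+o(1))$, the integral equals
$$i\sqrt{2\pi/\nu}\;e^{\nu\Phi_j(v_j)}(1+o(1)),$$
uniformly in $\tau$. Thus $\psi_j$ has no zeros for large $j$, and $\psi_{j+1}/\psi_j=\nu^{-1/\rho}\tau(1+o(1))$. After multiplying each $\psi_j$ by a positive constant, we have
$$\psi_{j+1}(\tau)/\psi_j(\tau)\to\tau\quad\text{uniformly on }\Omega.\tag{A.11}$$

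*Step 2: an inequality.* Add to $J$ infinitely many new integers, with gaps tending to infinity. The resulting set $\Lambda$ has $D^+(\Lambda)=D^+(J)<\theta/\pi$. We claim that there are $j_0$ and $C$ such that
$$\max_j|y_j\psi_j(\zeta_0)|\le C\sup_S\Big|\sum_jy_j\psi_j\Big|\tag{A.12}$$
for every finitely supported sequence $(y_j)$ on $\Lambda\cap[j_0,\infty)$.

By (A.11) and Cauchy's estimates, for large $j$ the modulus of $\psi_{j+1}/\psi_j$ on $S^*$ is at least its value at $\zeta_0$. Hence $|\psi_j|\ge c|\psi_j(\zeta_0)|$ on $S^*$ for all large $j$, with $c$ independent of $j$.

If the claim failed, then for each $n$ some sequence supported on $\Lambda\cap[2n,\infty)$ would violate (A.12) with $C=n$. Its normalized sum $\sum_jt_{n,j}$ would be at most $1/(cn)$ in modulus on $S^*$. This contradicts the Lemma with $W_n=[n,\infty)$, for which (b) is vacuous.

*Step 3: duality.* Take $j_0$ large enough that $\psi_j(\zeta_0)\neq0$ for $j\ge j_0$. Let $l\in\Lambda\setminus J$ with $l\ge j_0$. By (A.12) and the Hahn–Banach theorem, there is a complex measure $\lambda_l$ on $S$ such that
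$$\int\psi_j\,d\lambda_l=\delta_{jl}\qquad(j\in\Lambda,\ j\ge j_0).$$
The infinitely many functions $\int G_\tau\,\lambda_l(d\tau)$ are linearly independent and orthogonal to $p_j$ for $j\in J$, $j\ge j_0$. They are bounded and have asymptotic expansions in $1/x$.

On their span, impose orthogonality to $p_j$ for $j<j_0$, and the vanishing of the first $d$ terms of the expansion. These finitely many conditions leave a space of infinite dimension. For each $G$ in it, $r^dG(r^2)$ is bounded, and its real and imaginary parts lie in $\mathcal N_d(J)$. ∎

### A.3. Proof of Theorem 4.1

*Proof of i).* Each $\bar{\boldsymbol\pi}_{j,d}$ is a smooth function of $\hat\eta$ and finitely many sample moments. Hence $T_K=O_P(1)$ under the null hypothesis, and its critical value is bounded in $n$ for each $K$.

Under the alternative, invariance lets us assume $\hat\eta\to(\boldsymbol0,\mathbf I)$. If all moments are finite, some retained block has a nonzero mean, and its average converges to that mean. Otherwise $\mathbb E\|\boldsymbol X\|^{2j}=\infty$ for some $j\geq1$. With probability tending to one, $s_{j,0}$ at the $i$-th residual is at least $c\|\boldsymbol X_i\|^{2j}-C$ for every $i$. So the retained average $\bar{\boldsymbol\pi}_{j,0}$ diverges. In both cases $T_K\to\infty$ in probability for some $K$.

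*Proof of ii).* Take $h=\varepsilon g(r)\Psi_{d,1}(\boldsymbol u)$ with $0\ne g\in\mathcal N_d(J_d)$ and $\varepsilon$ small. Since the dimension is infinite, $h$ can be made orthogonal to the polynomials of degree at most 2, and to any other given finite family of $f$-integrable functions. The density $(1+h)f$ is centered, has scalar covariance and is not spherical. So it is not elliptical. All retained blocks have mean zero under it, and Taylor's formula gives $T_K=O_P(1)$. ∎

### A.4. Proof of Theorem 4.2

Expand $r^{K-2d}$ in the polynomials $s_{j,d}$, $j\le K/2-d$. The coefficient of $s_{0,d}$ is $\|R\|_K^K/\|R\|_{2d}^d$. Under an admissible distribution the blocks with $j\geq1$ have mean zero, so
$$\mathbb E[R^{K-d}\boldsymbol\Psi_d(\boldsymbol U)]=\frac{\|R\|_K^K}{\|R\|_{2d}^d}\,\mathbb E\boldsymbol\pi_{0,d}(\boldsymbol Y).$$
The radial blocks give $\mathbb ER^K=\mathbb E_0R^K$. By Hölder's inequality, the left side has norm at most $\sqrt{e_m(d)}\,\|R\|_K^{K-d}$. This proves the bound. Under Assumption B with $d=0$, we have $\|R\|_K^{K/2}\ge a_1\cdots a_{K/2}$, so $\|R\|_K\ge cK^{1/(2\alpha)}$.

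For the lower bound, let $R^2$ follow the $K$-point Gauss quadrature rule of its null law. The largest value $r_*$ of $R$ is at most $CK^{1/(2\alpha)}$. Given $R=r$, let $\boldsymbol U$ have density
$$1+(r/r_*)^d\,\Psi_{d,1}(\boldsymbol u)/\sqrt{e_m(d)}$$
with respect to the uniform distribution. The rule is exact up to degree $2K-1$ in $r^2$, so this distribution is admissible. It satisfies $\|\mathbb E\boldsymbol\pi_{0,d}\|=\|R\|_{2d}^d\,r_*^{-d}/\sqrt{e_m(d)}$. ∎

### A.5. Proof of Theorem 5.1

Fuchs's theorem [5] reads as follows. If $\lambda_\nu>0$ and $\inf(\lambda_{\nu+1}-\lambda_\nu)>0$, then $\{e^{-t}t^{\lambda_\nu}\}$ is complete in $L^2(0,\infty)$ if and only if
$$\int_1^\infty r^{-2}\exp\Big(2\sum_{\lambda_\nu<r}\lambda_\nu^{-1}\Big)dr=\infty.$$
When the exponents are a translate of $J=J_d$, up to finitely many terms, this condition is (5.1). By scaling, $e^{-t}$ may be replaced by $e^{-ct}$.

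Let $f$ be the standard normal density, and put $\tilde\Psi(\boldsymbol y)=r^d\Psi_{d,1}(\boldsymbol u)$. For a function $\chi$ on $[0,\infty)$, let $\mathcal F\chi$ be the Fourier transform of
$$\boldsymbol\xi\mapsto\tilde\Psi(\boldsymbol\xi)\,\chi(\|\boldsymbol\xi\|^2/2)\,e^{-\|\boldsymbol\xi\|^2/2}.$$
By the Bochner–Hecke theorem [11, Chap. IV], $\mathcal F\chi$ is $\tilde\Psi$ times a radial function.

The quotient $\mathcal F(t^j)/f$ is a polynomial of degree $2j+d$. It is orthogonal under $f$ to all polynomials of lower degree, because the function being transformed vanishes to order $2j+d$ at the origin. Hence
$$\mathcal F(t^j)=k_j\,\tilde\Psi\,s_{j,d}\,f,\qquad k_j\ne0.\tag{A.13}$$

Suppose that (5.1) holds, and let $g\in\mathcal N_d(J)$. Define
$$T(\chi)=\int g(r)\Psi_{d,1}(\boldsymbol u)\,\mathcal F\chi(\boldsymbol y)\,d\boldsymbol y.$$
By (A.13), $T(t^j)=0$ for $j\in J$. The $L^1$ norm of a Fourier transform is bounded by a constant times the Sobolev norm of order $m$ of the function. Therefore
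$$|T(\chi)|\le C\max_{i\le m}\ \sup_{t\ge0}e^{-t/2}|\chi^{(i)}(t)|.$$
Fix a smooth nonzero $\chi\ge0$ supported in $[1,2]$, and set $v(x)=T(\chi(\cdot/x))$ for $x>0$. Then $|v(x)|\le C(1+x^{-m})e^{-x/2}$.

For $j>m$, the integral $\int_0^\infty\chi(t/x)x^{j-1}dx=k_j't^j$, with $k_j'>0$, converges in the above norm. So
$$\int_0^\infty v(x)x^{j-1}dx=k_j'\,T(t^j).$$
Thus the square integrable function $x^me^{x/4}v(x)$ is orthogonal to $e^{-x/4}x^{j-m-1}$ for all $j\in J$ with $j>m+1$. Fuchs's theorem gives $v=0$. It follows that $T(t^j)=0$ for every $j>m$, and $g=0$ by Theorem 3.1 ii).

Suppose now that (5.1) fails. Fuchs's theorem provides a nonzero $v\in L^2(0,\infty)$ such that
$$\int_0^\infty v(t)\,e^{-2t}\,t^{j+d+m/2-1}dt=0\qquad(j\in J).$$
The function $\mathcal Fv$ is the Fourier transform of a nonzero integrable function. So it equals $g(r)\Psi_{d,1}(\boldsymbol u)$ with $g$ bounded and nonzero. By (A.13) and Parseval's formula, $\mathbb E_0[g(R)R^ds_{j,d}(R)]$ is a multiple of the last integral. The real or imaginary part of $g$ is therefore a nonzero element of $\mathcal N_d(J)$.

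If $\mathcal N_d(J)$ had finite dimension, then adding finitely many indices to $J$ would make it trivial, since $\mathcal N_d(\mathbb N)=\{0\}$. But (5.1) would still fail for the enlarged set. So the dimension is infinite. Theorem 3.1 i) completes the proof. ∎
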